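\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\lin}[1]{\left\langle #1\right\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{The Price of an Unfinished Backward Pass in Federated Learning with Vertically Distributed Graph Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

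\begin{document}
\maketitle

\begin{abstract}
A graph neural network split among clients with $K$ aggregation layers can be evaluated in $K$ communication rounds and differentiated in $2K-1$. Both tasks take $\tO(Nd)$ bits for $N$ nodes and width $d$. The GLASU algorithm of Zhang, Hong, and Chen communicates only in the forward pass. We determine the worst-case cost of estimating one gradient when backward rounds are missing, over all protocols. We consider split graph convolutional networks with averaging, a smoothed ReLU, and the squared loss, with fixed depth and a fixed number of clients (at least two). For every number of rounds from $K$ to $2K-2$, recovering any fixed fraction of the gradient, in mean square, costs $\tT(N\min\{d^3,\Delta\})$ bits, where the degree bound $\Delta$ is at least $d$ and at least a large constant. There is one exception: with $2K-2$ rounds and aggregation after each of the first two layers, $d^3$ becomes $d^2$. Outside this exception, if $\Delta$ exceeds a fixed polynomial in $d$, a fraction $\rho\ge d^{-2}$ costs $\tT(\rho Nd^3)$ bits. In this regime, saving a single round of backpropagation multiplies the communication by about $d^2$, and forward-mode differentiation along random coordinates is optimal up to logarithmic factors.
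\end{abstract}

\section{Introduction}\label{sec:intro}

In vertical federated learning (VFL) on graphs, several clients know the same nodes, but each has its own features and its own edges. A graph neural network (GNN) on such data passes information along paths whose edges have different owners. Every change of owner calls for an exchange of messages.

Zhang, Hong, and Chen~\cite{glasu} reduce these exchanges with an algorithm called GLASU. The clients aggregate their node representations at only $K$ of the $L$ layers (\emph{lazy aggregation}), and they reuse the result for $Q$ local steps (\emph{stale updates}). GLASU also makes a third saving: when the labels are shared, no backward signal is ever sent. After the $K$ forward rounds, a client differentiates its own part of the model and holds the contributions of the others fixed.

Consider, for example, two clients and $K=2$. The first-layer weights of client 1 affect the first aggregate, client 2 propagates that aggregate along its private edges, and the result enters the loss. The local derivative of client 1 omits this path. Backpropagation would recover it with a third round. One could hope to recover it within two rounds instead, by attaching a sketch of the graph or of a Jacobian to the forward messages.

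We show how large such an attachment must be. Our setting is the split graph convolutional network of~\cite{glasu} with averaging, a smoothed ReLU, and the squared loss. There are $N$ nodes, the width is $d$, and the degrees are at most $\Delta$. Messages and local computations are arbitrary, and the task is to estimate one gradient on a worst-case input. For fixed depth and a fixed number $M\ge2$ of clients, the contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item Lower bound: Backpropagation uses $2K-1$ rounds and $\tO(Nd)$ bits. With $K\le R\le 2K-2$ rounds, recovering a fixed fraction of the gradient needs $\Omega(N\min\{d^\alpha,\Delta\})$ bits, once $\Delta$ exceeds a constant. Here $\alpha=3$, except that $\alpha=2$ when $R=2K-2$ and both of the first two layers are aggregated.
\item Tightness: For $\Delta\ge d$, simple protocols match this bound up to logarithmic factors, for every such $R$ and every placement of the aggregation layers that includes the last layer.
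\item Dependence on accuracy: When $\Delta$ exceeds a fixed polynomial in $d$, a fraction $\rho\ge d^{1-\alpha}$ costs $\tT(\rho Nd^\alpha)$ bits. In this regime, no encoding is substantially better than computing a random $\rho$-fraction of the partial derivatives.
\end{enumerate}

\section{Problem, Background, and Related Works}

\subsection{Split Graph Convolutional Network}

There are $M\ge2$ clients and $N$ nodes. Client $m$ holds a simple undirected graph, features $X_m\in\R^{N\times d}$, and weights $W_m[1],\dots,W_m[L]\in\R^{d\times d}$. Its propagation matrix $A_m$ is normalized as in~\cite{kipf}: the entry $(u,v)$ is $((1+\deg u)(1+\deg v))^{-1/2}$ if $u=v$ or $uv$ is an edge, and zero otherwise. In particular, $A_m$ has operator norm at most one.

Aggregation follows the layers $1\le l_1<\dots<l_K=L$. Starting from $H_m[0]=X_m$, the model computes
\begin{equation}\label{eq:model}
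H_m^+[l]=\sigma\big(A_mH_m[l-1]W_m[l]\big),\qquad
H_m[l]=\begin{cases}\frac1M\sum_{m'}H^+_{m'}[l],& l\in\{l_1,\dots,l_K\},\\ H_m^+[l],&\text{otherwise.}\end{cases}
\end{equation}
We write $H[l_k]$ for an aggregate. With $l_0=0$, the layers $l_{k-1}+1,\dots,l_k$ form \emph{segment} $k$. The loss is $\cL=\frac12\sum_v\norm{H[L]_v-y_v}^2$, summed over a set of training nodes. This set and its labels are known to all clients. Let $\nabla_m\cL$ be the gradient with respect to all weights of client $m$. Matrix norms and inner products are Frobenius unless stated otherwise.

\subsection{Problem Setup}

In each \emph{round} of a protocol, the clients simultaneously send prefix-free binary messages, which the server relays to everyone. A message may be any measurable function of the sender's input, the messages of earlier rounds, and shared randomness. This model can simulate any computation at the server. The \emph{cost} $B$ is the worst-case total number of bits sent by the clients.

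After $R$ rounds, client $m$ computes an estimate $\widehat g_m$ from its input, the transcript, and the randomness. For $\rho\in(0,1]$, the protocol is \emph{$\rho$-accurate} if, for every input and every $m$,
\begin{equation}\label{eq:accurate}
\E\norm{\widehat g_m-\nabla_m\cL}^2\le(1-\rho)\norm{\nabla_m\cL}^2+1/N .
\end{equation}
This is the contraction condition used for compressed gradients~\cite{stich}, with an additive term for rounding. The zero estimate corresponds to $\rho=0$, so we call $\rho$ the recovered fraction. The symbols $\tO$ and $\tT$ hide factors polynomial in $L$, $M$, and $\log N$.

\subsection{Related Works}

\textbf{Vertical federated learning with graphs} was studied with one aggregation in~\cite{zhou} and with aggregation at every layer in~\cite{ni}. GLASU~\cite{glasu} interpolates between these models and adopts the local updates of~\cite{fedbcd}. These works design algorithms, whereas our main result limits all protocols.

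\textbf{Differentiation without a backward pass} is motivated by the waiting time known as backward locking~\cite{jaderberg}. Forward-mode methods avoid it, either with a cubic number of stored derivatives~\cite{rtrl} or with random directions~\cite{baydin,fournier}. Our upper bounds adapt these methods. Baldi and Sadowski~\cite{baldi} argue for the optimality of backpropagation by comparing learning algorithms according to the gradient information they deliver.

The closest communication lower bound that we know is due to Gilboa, Michaeli, Soudry, and McClean~\cite[Lemma~3]{gilboa}. For a two-party model of depth $L$ with activations of dimension $n$, they show that inference and gradient estimation need $\Omega(L)$ rounds or $\Omega(n/L^4)$ bits. That bound is below the size of one activation and is the same for the two tasks. In our model, we locate the exact number of rounds at which the cost of the gradient jumps, and the lower bound exceeds the activation size $Nd$ by a factor of order up to $d^2$.

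\textbf{Communication complexity} supplies the outline of the proof. Revealing one more input after each round comes from pointer chasing~\cite{nw}. Near-quadratic bounds are known for hidden pointer chasing~\cite{ack}, and matrix chains over $\mathbb F_2$ on a line network were studied in~\cite{langberg}. Estimating one inner product underlies the Gap-Hamming problem~\cite{cr}. Our martingale of conditional means follows the treatment of that problem by Girish, Sinha, Tal, and Wu~\cite{gstw}. We replace their clean-up steps with a Gaussian observation, an idea from stochastic localization~\cite{eldan,eam}. We also use the principle that random projections are nearly Gaussian~\cite{df}, in an information-theoretic form close to that of Reeves~\cite{reeves}.

\section{Proposed Construction}\label{sec:construction}

We first define a two-player game, and then build an input to~\eqref{eq:model} whose gradient contains the answer to the game. Throughout, $K\le R\le2K-2$ and
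\[
s=2K-R\in\{2,\dots,K\},\qquad \alpha=\min\{3,l_s\}.
\]
After $R$ rounds, backpropagation has delivered $\partial\cL/\partial H[l_s]$ to all clients. Thus, $l_s$ is the number of layers below the last shared backward signal.

\subsection{A Matrix Chain Game}\label{sec:game}

Let $b,c,D,n$ be positive integers with $D$ dividing $n$, and partition $[n]$ into blocks of size $D$. A \emph{block sign matrix} is an $n\times n$ matrix with independent uniform signs in its diagonal blocks and zeros elsewhere. The inputs are independent:
\begin{itemize}[leftmargin=*,nosep]
\item a matrix $S_0\in\R^{n\times c}$ with independent standard Gaussian entries;
\item block sign matrices $S_1,\dots,S_{R-1}$;
\item a family $Z=(Z_{ij})_{i,j\in[b]}$ of independent uniform matrices in $\{\pm1\}^{n\times c}$.
\end{itemize}
Client 1 holds $S_r$ when $R-r$ is odd. Client 2 holds the other $S_r$, as well as $Z$. Let $\bar S_0$ be $S_0$ with its entries clipped to $[-D,D]$, and put
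\begin{equation}\label{eq:game}
T_r=S_r/\sqrt D\quad(r\ge1),\qquad V=T_{R-1}\cdots T_1\bar S_0,\qquad \phi_{ij}=\lin{Z_{ij},V}.
\end{equation}
Client 1 must estimate $\phi\in\R^{b\times b}$ after $R$ rounds.

If the clients exchange partial products, then $V$ reaches client 2 in round $R$, too late for a reply. Client 2 could instead send all $nb^2c$ entries of $Z$. We will show that, for large $D$, there is no substantially better option.

\subsection{The Graphs}\label{sec:graphs}

Set $c=b^{\alpha-2}$, so that $b^2c=b^\alpha$. Assume $b^\alpha\le D$, $4b\le d$, and $6Ln\le N$.

The nodes form two tracks, the \emph{carrier} and the \emph{probe}, each with levels $0,\dots,L$. The tracks share level $L$, which is the training set and has zero labels. Each probe level $l<l_s$ is a copy of $\mathcal P\times\{\pm1\}$, where
\[
\mathcal P=[n/D]\times[b]\times[b]\times[c].
\]
Every other level is a copy of $[n]\times\{\pm1\}$. This uses at most $2n(2L+1)\le N$ nodes, and the remaining nodes are isolated.

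In each track, \emph{link} $l$ joins level $l-1$ to level $l$. It is specified by a matrix $S$ with entries in $\{0,\pm1\}$: whenever $S_{vu}\ne0$, the node $(v,\epsilon)$ of level $l$ is joined to the node $(u,S_{vu}\epsilon)$ of level $l-1$. This is the usual $2$-lift of a signed graph~\cite{bl}. All links are given by identity matrices, except the last links of certain segments:
\begin{center}
\begin{tabular}{llll}
\hline
Track & Segment & Last link & Owner of all links in the segment\\
\hline
carrier & $k=1$ & identity & holder of $S_0$\\
carrier & $2\le k\le K$ & $S_{k-1}$ & holder of $S_{k-1}$\\
probe & $k<s$ & identity & client 1\\
probe & $k=s$ & $\widehat Z$ & client 2\\
probe & $s<k\le K$ & $S_{2K-k}^\top$ & holder of $S_{2K-k}$\\
\hline
\end{tabular}
\end{center}
Here $\widehat Z_{v,(u,i,j,h)}=(Z_{ij})_{vh}$ if $v$ lies in block $u$, and it is zero otherwise. The two links entering level $L$ have different owners. All degrees are at most $2D$. Clients $3,\dots,M$ have no edges.

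\subsection{The Features and Weights}\label{sec:features}

The features have four groups of columns, numbered $0,1,2,3$, with sizes $b,b,c,c$. Let $F=(MN)^L$ and $\lambda\ge1$. Write $e_i$ for a standard basis vector and $\one$ for an all-ones vector. At level $0$ of the probe, client 1 assigns to the node $((u,i,j,h),\epsilon)$ the features
\[
F\cdot\big(\lambda\epsilon e_i,\ \ 2e_j-\one,\ \ \one-2e_h,\ \ -\one\big).
\]
At level $0$ of the carrier, the holder of $S_0$ assigns to $(v,\epsilon)$ the features
\[
F\cdot\big(0,\ \ -\one,\ \ -\one,\ \ (D+1)\one+\epsilon(\bar S_0)_v\big).
\]
All other features are zero. Every client has the same weights, which act on row vectors by
\[
W[1]:(x^0,x^1,x^2,x^3)\mapsto(x^1,x^2,x^3),\qquad
W[2]:(x^1,x^2,x^3)\mapsto\Big(\sum_jx^1_j\Big)\one-2x^2+x^3,
\]
and $W[l]=I_c$ for $l\ge3$. Features and weights are padded with zeros to width $d$.

\subsection{Summary}

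Let $\vartheta_{ij}$ be the entry of $W_1[1]$ from coordinate $i$ of group $0$ to coordinate $j$ of group $1$. Its current value is zero. The feature $i$ and the activation patterns of the first two layers steer a perturbation of $\vartheta_{ij}$ to the edges that encode $Z_{ij}$. Meanwhile, the residual is produced by a trip up the carrier, and it travels down the probe to reach these edges. Lemma~\ref{le:gradient} shows that $\partial\cL/\partial\vartheta_{ij}$ is a fixed multiple of $\phi_{ij}$. The three indices $i,j,h$ account for the cubic dependence on the width.

\section{Communication Analysis}\label{sec:analysis}

We use two assumptions. \textbf{A1}: The fixed activation $\sigma$ has a Lipschitz derivative, with $\sigma(x)=0$ for $x\le0$ and $\sigma(x)=x$ for $x\ge1$. For example, one may take $2x^2-x^3$ on $[0,1]$. \textbf{A2}: We have $4\le d\le N$ and $\Delta\le N$. The admissible inputs are those with degrees at most $\Delta$ and with features, weights, and labels bounded in absolute value by $(MN)^{C_0L}$. Here $C_0$ is a sufficiently large absolute constant.

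\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Assume A1--A2, and let $K\le R\le2K-2$ and $\alpha=\min\{3,l_{2K-R}\}$. Put $\theta=c_0\rho^{12}L^{-16}$ and suppose that $\theta\Delta\ge1$. Then every $\rho$-accurate protocol with at most $R$ rounds has cost
\[
B\ \ge\ c_1\,\frac{\rho N}{L}\,\min\{d^\alpha,\ \theta\Delta\}.
\]
This holds even if all weights are public and only client 1 must satisfy~\eqref{eq:accurate}.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under A1--A2, there are
\begin{enumerate}[label=(\alph*),nosep]
\item a $1$-accurate protocol with $2K-1$ rounds and cost $\tO(Nd)$;
\item a $1$-accurate protocol with one round and cost $\tO(Nd+N\Delta)$;
\item for $K\le R\le2K-2$, a $\rho$-accurate protocol with at most $R$ rounds and cost $\tO(Nd+\rho Nd^\alpha)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Comparing the two theorems gives the following.

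\begin{corollary}\label{cor:tight}
Fix $L$ and $M$, assume A1--A2, and let $K\le R\le2K-2$. The least cost of a $\rho$-accurate protocol with $R$ rounds is
\begin{enumerate}[label=(\roman*),nosep]
\item $\tT(N\min\{d^\alpha,\Delta\})$, if $\rho$ is fixed and $\Delta\ge\max\{d,1/\theta\}$;
\item $\tT(\rho Nd^\alpha)$, uniformly over $d^{1-\alpha}\le\rho\le1$, if $\Delta\ge d^\alpha/\theta$.
\end{enumerate}
The degree condition in (ii) holds for all these $\rho$ when $\Delta\ge L^{16}d^{27}/c_0$.
\end{corollary}

\begin{remark}
The lower bound has two difficulties. (1) Arbitrary messages can reveal a little about every matrix in the chain. We show that $V$ nevertheless remains close to a Gaussian matrix independent of everything client 2 knows before its last message. (2) This closeness is not enough by itself. The vector $\phi$ sees only $b^2$ of the $nc$ directions of $V$, and a small relative error could be concentrated in them. We exclude this by giving the estimator a weak noisy copy of $Z$ in advance.
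\end{remark}

\begin{remark}
Leaving aside the exchange of sample indices, GLASU uses $K$ rounds for each block of $Q$ updates. Its analysis identifies the first local direction with the gradient on the mini-batch. For $K\ge2$ the two can differ. On our input, the local derivative with respect to $\vartheta$ is zero, because client 1 does not own the link $\widehat Z$. Theorem~\ref{thm:lower} limits every attempt to close this gap within $K$ rounds. Local computation is free in the theorem, so the choice of $Q$ does not matter. The inexpensive remedy is to add $K-1$ backward rounds, which keeps a communication saving of order $QL/K$.
\end{remark}

\begin{remark}
The main experiments of~\cite{glasu} use $L=4$ and $K=2$. For this schedule in model~\eqref{eq:model}, with $\Delta$ polynomially large in $d$, three rounds need $\tO(Nd)$ bits and two rounds need $\Omega(Nd^3)$. A two-round protocol with $\tO(Nd)$ bits can guarantee only $\rho=\tO(d^{-2})$. Lazy aggregation itself can raise the price: at $R=2K-2$, the exponent is two if both of the first two layers are aggregated, and three otherwise.
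\end{remark}

\begin{remark}
The results concern one gradient in the worst case. They do not exclude pipelining with delayed gradients over many iterations, and they do not predict accuracy on benchmarks. Large degrees are necessary for a separation, since for $\Delta\le d$ the graphs can be sent at cost $\tO(Nd)$. We have not optimized $\theta$. The upper bounds make no privacy claim.
\end{remark}

\section{Conclusion}

For split graph convolutional networks of fixed depth on graphs of sufficiently large degree, $2K-1$ is the exact number of rounds at which a gradient becomes as cheap as a forward pass. Between $K$ and $2K-2$ rounds, the optimal cost grows with the cube of the width, apart from one quadratic case, until it reaches the cost of sending the graphs. It remains open whether a similar bound holds per iteration when communication is amortized over a whole training run.

\appendix
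\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Preliminaries}

Information is measured in nats. A \emph{standard Gaussian} matrix has independent $N(0,1)$ entries, and $\gamma$ denotes its law in any dimension. We use four standard facts.

\textbf{F1 (Signs).} Let $x,x'$ be independent samples from a law on $\{\pm1\}^k$ whose relative entropy from the uniform law is $\iota$. Then
\[
\norm{\E x}^2\le2\iota,\qquad \E\lin{x,x'}^2\le k(4\iota+2).
\]
Both follow from $\E f(x)\le\iota+\ln\E_{\rm unif}e^f$. For the first, take $f(z)=\lin{\E x,z}$, for which $\ln\E_{\rm unif}e^f\le\norm{\E x}^2/2$. For the second, fix $x'$ and take $f(z)=\lin{z,x'}^2/(4k)$, for which $\E_{\rm unif}e^f\le\sqrt2$.

\textbf{F2 (Talagrand's inequality~\cite{talagrand}).} Every law $\mu$ on $\R^k$ has a coupling $(Y,G)$ with $\gamma$ such that $\E\norm{Y-G}^2\le2\KL(\mu\|\gamma)$. Optimal couplings can be chosen measurably in $\mu$~\cite[Corollary~5.22]{villani}.

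\textbf{F3 (Mehler's formula).} Let $\psi_m$ be the orthonormal Hermite polynomials and $0<\tau<1$. The density of $N(\sqrt{1-\tau}\,a,\tau)$ with respect to $\gamma$ is $\sum_{m\ge0}(1-\tau)^{m/2}\psi_m(a)\psi_m(\cdot)$. Jointly Gaussian standard variables $g,g'$ with correlation $u$ satisfy $\E\psi_m(g)\psi_m(g')=u^m$.

\textbf{F4 (Rectangles).} Suppose that two inputs are independent. Reveal a sequence of variables, each a function of one input and the previously revealed variables. Conditionally on the revealed variables, the inputs remain independent.

\subsection{Proof of Theorem~\ref{thm:lower}}

The first lemma connects the network to the game. It is proved in Section~\ref{app:gradient}.

\begin{lemma}[Gradient of the construction]\label{le:gradient}
Under A1, the input of Section~\ref{sec:construction} satisfies $\partial\cL/\partial\vartheta_{ij}=\lambda a\,\phi_{ij}$, and the remaining entries of $\nabla_1\cL$ have total norm at most $\Gamma$. The numbers $a\ge1$ and $\Gamma=(MN)^{O(L)}$ depend neither on $\lambda$ nor on the inputs of the game.
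\end{lemma}

Consider a deterministic protocol of cost $B$ for the game. Let $\Pi$ be its transcript, and let $\Pi_{\le t}$ consist of the first $t$ rounds. The transcript takes at most $2^B$ values. Write $\omega=(S_0,\dots,S_{R-1})$. The next two lemmas assume that, for some $\kappa$,
\begin{equation}\label{eq:kappa}
0<\kappa\le1/R,\qquad c\le\kappa D,\qquad B\le\kappa nD .
\end{equation}

\begin{lemma}[The end of the chain stays hidden]\label{le:chain}
Assume~\eqref{eq:kappa} and let $0\le t\le R-1$. There are a random seed $U$, independent of the inputs, and a function $G$ of $(\omega,\Pi_{\le t},U)$ with the following properties. The matrix $G$ is standard Gaussian, it is independent of the pair formed by $\Pi_{\le t}$ and the input of client 2, and
\[
\E\norm{V-G}^2\le\nu nc,\qquad \nu=100R^{3/2}\kappa^{1/6}.
\]
\end{lemma}

Lemma~\ref{le:chain} is proved in Section~\ref{app:chain}. We use it to bound the predictable part of $\phi$.

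\begin{lemma}[Predictable part]\label{le:game}
Assume~\eqref{eq:kappa}. After $R$ rounds, every function $\widehat\phi$ of $(\omega,\Pi)$ satisfies
\[
\E\|\widehat\phi-\phi\|^2\ \ge\ \E\norm{\phi}^2-3B-50R^{5/4}\kappa^{1/12}\,nb^2c .
\]
\end{lemma}

To prove Lemma~\ref{le:game}, fix $\beta>0$ and introduce the observations
\[
\xi_{ij}=\sqrt\beta\,Z_{ij}+\zeta_{ij},
\]
where the $\zeta_{ij}$ are standard Gaussian and independent of everything else. They are used only in the analysis, and the clients do not see them. Define
\[
\cH_t=(\omega,\xi,\Pi_{\le t}),\qquad \mu^t_{ij}=\E[Z_{ij}\mid\cH_t],\qquad \delta^t_{ij}=\mu^t_{ij}-\mu^{t-1}_{ij}.
\]
Since $V$ is a function of $\omega$, the sequence $\E[\phi_{ij}\mid\cH_t]=\lin{V,\mu^t_{ij}}$ is a martingale. For $1\le t\le R$, let $G^t$ be the matrix given by Lemma~\ref{le:chain} for $\Pi_{\le t-1}$, and set $E^t=V-G^t$. Orthogonality of martingale increments gives
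\begin{equation}\label{eq:split}
\E\norm{\E[\phi\mid\cH_R]}^2\le\sum_{i,j}\E\lin{V,\mu^0_{ij}}^2
+2\underbrace{\sum_{t,i,j}\E\lin{G^t,\delta^t_{ij}}^2}_{\text{Term 1}}
+2\underbrace{\sum_{t,i,j}\E\lin{E^t,\delta^t_{ij}}^2}_{\text{Term 2}}.
\end{equation}
Each entry of $\xi$ carries at most $\frac12\ln(1+\beta)\le\beta/2$ nats about the corresponding entry of $Z$. The entries of $\mu^0$ are centered, mutually independent, and independent of $V$. By F1, their variances are at most $\beta$. Also, $\E T_r^\top T_r=I$ gives $\E\norm V^2=\E\|\bar S_0\|^2\le nc$. The first sum in~\eqref{eq:split} is therefore at most $\beta nb^2c$.

\subsubsection{Bound of Term 1}

The law of $Z$ given $\cH_t$ is its law given $\xi$, restricted to the values of $Z$ for which client 2 would send its observed messages in rounds $1,\dots,t$. This restriction is determined by client 2's part of $\omega$, by $\Pi_{\le t-1}$, and by client 2's message in round $t$. Hence $\delta^t_{ij}$ is a function of $\Pi_{\le t-1}$, the input of client 2, and $\zeta$.

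By Lemma~\ref{le:chain}, $G^t$ is independent of these variables jointly. Thus $\E\langle G^t,\delta^t_{ij}\rangle^2=\E\|\delta^t_{ij}\|^2$, and
\begin{equation}\label{eq:term1}
\text{Term 1}\stackrel{(a)}{\le}\sum_{i,j}\E\norm{\mu^R_{ij}}^2
\stackrel{(b)}{\le}2I(Z;\cH_R)\stackrel{(c)}{\le}\beta nb^2c+2B\ln2 .
\end{equation}
Step $(a)$ uses orthogonality of the increments, and step $(b)$ applies F1 to the conditional law of $Z$. Step $(c)$ uses $I(Z;\omega,\xi)=I(Z;\xi)\le\beta nb^2c/2$ and the bound on the number of transcripts.

\subsubsection{Bound of Term 2}

Fix $t,i,j$, let $U$ be the seed of $G^t$, and put $Y=\lin{E^t,Z_{ij}}$. The matrix $E^t$ is a function of $(\omega,\Pi_{\le t-1},U)$, and conditioning on $U$ changes neither $\mu^t$ nor $\mu^{t-1}$. Consequently,
\[
\lin{E^t,\delta^t_{ij}}=\E[Y\mid\cH_t,U]-\E[Y\mid\cH_{t-1},U].
\]
The second moment of this difference is at most the mean squared error of any estimator of $Y$ based on $(\cH_{t-1},U)$. One such estimator is $\lin{E^t,\xi_{ij}}/\sqrt\beta$, whose error is $\lin{E^t,\zeta_{ij}}/\sqrt\beta$. The protocol never sees $\zeta$, so $E^t$ is independent of $\zeta$. The mean squared error is therefore $\E\norm{E^t}^2/\beta\le\nu nc/\beta$. Summing, we obtain
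\begin{equation}\label{eq:term2}
\text{Term 2}\le R\nu\,nb^2c/\beta .
\end{equation}

\subsubsection{Proof of the Main Result}

Substitute~\eqref{eq:term1} and~\eqref{eq:term2} into~\eqref{eq:split}, and choose $\beta=\sqrt{R\nu}=10R^{5/4}\kappa^{1/12}$. Then
\[
\E\norm{\E[\phi\mid\cH_R]}^2\le4B\ln2+5\beta nb^2c .
\]
Every function of $\cH_R$ has mean squared error at least $\E\norm\phi^2-\E\norm{\E[\phi\mid\cH_R]}^2$. Since $4\ln2<3$, Lemma~\ref{le:game} follows.

We now choose the parameters of the construction. Let
\[
\kappa=(\rho/400)^{12}(2L)^{-15},\qquad \theta=\kappa/(12L),\qquad D=\lfloor\Delta/(6L)\rfloor .
\]
This defines $c_0$. Since $\theta\Delta\ge1$, we have $D\ge\Delta/(12L)$, $\kappa D\ge\theta\Delta\ge1$, and $\rho\ge1/N$. Let $n$ be the largest multiple of $D$ not exceeding $N/(6L)$. Let $b$ be the largest integer with $4b\le d$ and $b^\alpha\le\kappa D$. Then $b\ge1$ and
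\begin{equation}\label{eq:sizes}
n\ge N/(12L),\qquad b^2c=b^\alpha\ge\min\{d^\alpha,\theta\Delta\}/512 .
\end{equation}
Set $\lambda=N(\Gamma+1)$. The degrees are at most $2D\le\Delta$ and the entries are at most $(MN)^{O(L)}$, so every input in the construction is admissible under A2.

Take a $\rho$-accurate protocol. We claim that $B\ge\rho nb^2c/24$. If $B>\kappa nD$, this follows from $b^2c\le\kappa D$. Otherwise~\eqref{eq:kappa} holds. The protocol is then a protocol for the game, since each of the first two clients can build its input from its share of the game, and the other clients have fixed inputs.

Let $\widehat\phi$ be the $\vartheta$-part of $\widehat g_1$, divided by $\lambda a$. For a standard Gaussian variable $g$ we have $\E\min\{g^2,1\}>1/2$, so
\[
\E\norm\phi^2=b^2\E\|\bar S_0\|^2\ge nb^2c/2.
\]
Averaging~\eqref{eq:accurate} over the game and using Lemma~\ref{le:gradient}, we get
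\[
\E\|\widehat\phi-\phi\|^2\le(1-\rho)\E\norm\phi^2+\frac{\Gamma^2+1}{\lambda^2a^2}\le\Big(1-\frac\rho2\Big)\E\norm\phi^2 ,
\]
where the last step uses $N^{-2}\le\rho/4$. Fix the randomness of the protocol so that this bound still holds. Lemma~\ref{le:game} and $R\le2L$ give
\[
\frac\rho4\,nb^2c\le3B+50R^{5/4}\kappa^{1/12}nb^2c\le3B+\frac\rho8\,nb^2c .
\]
This proves the claim. Together with~\eqref{eq:sizes}, it proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof for Lemma~\ref{le:gradient}}\label{app:gradient}

\textbf{Only level $l$ matters at layer $l$.} The features are supported on level $0$ and $\sigma(0)=0$. By induction, for every choice of weights, $H_m[l]$ vanishes on all levels above $l$. The rows of $H^+_m[l]$ at level $l$ thus depend only on the rows of $H_m[l-1]$ at level $l-1$, and they vanish unless $m$ owns an incoming link. The loss depends only on these rows, and we ignore all others.

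In each client's graph, the degree is constant on each level of each track and does not depend on the signs. Each link therefore acts as its biadjacency matrix times a deterministic number in $[1/N,1]$. Ownership within a track changes only after an aggregation, which passes the value to all clients with a factor $1/M$. The two last links have different owners, so $H[L]$ is the sum of two separately computed contributions, one per track.

Write a signal on a level as $f(v,\epsilon)=f_{\rm even}(v)+\epsilon f_{\rm odd}(v)$. Up to normalization, a link $S$ multiplies the even part by the entrywise absolute value of $S$ and the odd part by $S$. Below, ``proportional'' refers to a deterministic factor that does not depend on $\lambda$. This factor is at least one, because $F=(MN)^L$ compensates for all normalizations.

\textbf{Forward values.} On the carrier, layer 1 keeps only group $3$, whose entries are positive. From then on, all $c$ channels have preactivations at least one. The odd part of the carrier's contribution to $H[L]$ is thus proportional to $S_{K-1}\cdots S_1\bar S_0$.

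On the probe, the output of layer 1 at $((u,i,j,h),\epsilon)$ is proportional to $(e_j,\one-e_h,0)$, and $W[2]$ maps this vector to $2e_h-\one$. If $\alpha=3$, then link 2 is a matching, and the outputs of layers $2,\dots,l_s-1$ are proportional to $e_h$. If $\alpha=2$, then $c=1$ and $2e_h-\one=e_h$ already. In both cases, the link $\widehat Z$ sums vectors proportional to $e_h$ over all $(i,j,h)$. From layer $l_s$ on, all $c$ channels therefore have preactivations at least one. The probe's contribution is even.

All these preactivations are at most zero or at least one. Hence $\sigma'$ equals zero or one, respectively.

\textbf{Derivatives.} Group $0$ vanishes on the carrier, so $\vartheta_{ij}$ affects only the probe. At layer 1, the derivative with respect to $\vartheta_{ij}$ is supported on the nodes $((u,i,j,h),\epsilon)$ with these values of $i$ and $j$. There it is proportional to $\lambda\epsilon$, in coordinate $j$ of group $1$. The matrix $W[2]$ maps it to $\lambda\epsilon\one$. If $\alpha=3$, the activation of layer 2 reduces this to $\lambda\epsilon e_h$. If $\alpha=2$, these two vectors are equal.

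After the link $\widehat Z$, the derivative is odd, with odd part proportional to $\lambda Z_{ij}$. At level $L$, its odd part is proportional to $\lambda S_K^\top\cdots S_{R-1}^\top Z_{ij}$, where the product of matrices is empty if $R=K$. The labels are zero, and even signals are orthogonal to odd signals. Therefore, $\partial\cL/\partial\vartheta_{ij}$ is proportional to
\[
\lambda\lin{S_K^\top\cdots S_{R-1}^\top Z_{ij},\ S_{K-1}\cdots S_1\bar S_0}=\lambda D^{(R-1)/2}\phi_{ij},
\]
with the same factor for all $i,j$.

The other entries of $W_1[1]$ leaving group $0$ have derivative zero. Indeed, on the probe, group $3$ and the padding have $\sigma'=0$ at layer 1. An active coordinate $h'\ne h$ of group $2$ feeds only channel $h'$ of layer 2, where $\sigma'=0$.

All remaining derivatives are independent of group $0$, and hence of $\lambda$. The features outside group $0$ are at most $F(2D+1)$ in absolute value, and each layer multiplies norms by at most a fixed power of $N$. The chain rule bounds the total norm of these derivatives by a deterministic $\Gamma=(MN)^{O(L)}$. \qed

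\subsection{Proof for Lemma~\ref{le:chain}}\label{app:chain}

We first treat a single multiplication.

\begin{lemma}[One step]\label{le:step}
Let $S$ be a block sign matrix and $\cJ$ a random variable with $I(S;\cJ)\le\kappa nD$, where $0<\kappa<1$ and $c\le\kappa D$. Let $G\in\R^{n\times c}$ be standard Gaussian and independent of $(S,\cJ)$. With an independent seed $U$, there is a function $G'$ of $(\cJ,G,S,U)$ that is standard Gaussian conditionally on $(\cJ,G)$ and satisfies
\[
\E\|SG/\sqrt D-G'\|^2\le40\kappa^{1/3}nc .
\]
\end{lemma}

\begin{proof}
Put $\tau=\kappa^{1/3}$ and $Y=\sqrt{1-\tau}\,SG/\sqrt D+\sqrt\tau\,\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Let $x_v\in\{\pm1\}^D$ be the nonzero part of row $v$ of $S$. Order the entries of $Y$ by rows. The chain rule and convexity of relative entropy give
\begin{equation}\label{eq:chainrule}
\E\KL\big(\mathrm{law}(Y\mid\cJ,G)\,\|\,\gamma\big)\le
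\sum_{v,h}\E\KL\big(\mathrm{law}(Y_{vh}\mid\cJ,G,x_{<v},\Xi_{<v},Y_{v,<h})\,\|\,\gamma\big).
\end{equation}
Fix $(v,h)$ and let $\cW=(\cJ,x_{<v},G_{\cdot,<h},Y_{v,<h})$. The other conditioning variables, $G_{\cdot,\ge h}$ and $\Xi_{<v}$, are independent of $(\cW,x_v)$. Let $\iota$ be the relative entropy from uniform of the law of $x_v$ given $\cW$. Then
\begin{equation}\label{eq:iota}
\E\iota=I(x_v;\cW)\le I(x_v;\cJ\mid x_{<v})+\frac c2\ln\frac1\tau .
\end{equation}
The last term accounts for $Y_{v,<h}$, each entry of which has variance one and contains independent Gaussian noise of variance $\tau$.

Given $\cW$, let $x,x'$ be independent samples of $x_v$ and put $u=\lin{x,x'}/D$. Let $g\in\R^D$ be the part of column $h$ of $G$ in the block of $v$. By F3, the $\chi^2$-divergence from $\gamma$ of the conditional law of $Y_{vh}$ in~\eqref{eq:chainrule} is
\[
\sum_{m\ge1}(1-\tau)^m\Big(\E_x\psi_m\big(\lin{x,g}/\sqrt D\big)\Big)^2 .
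\]
By F3 and F1, its average over $g$ is
\[
\sum_{m\ge1}(1-\tau)^m\E u^m\le\E u+\frac{\E u^2}\tau\le\frac{6\iota+2}{\tau D}.
\]
Here we used $\E u=\norm{\E x}^2/D\ge0$ and $|u|\le1$.

Now apply $\KL\le\chi^2$, the bound~\eqref{eq:iota}, the identity $\sum_vI(x_v;\cJ\mid x_{<v})=I(S;\cJ)$, and $1\le c\le\kappa D$. The right side of~\eqref{eq:chainrule} is at most
\[
\frac{nc\,\kappa}{\tau}\Big(8+3\ln\frac1\tau\Big)\le\frac{11nc\,\kappa}{\tau^2}=11\tau nc .
\]
Apply F2 conditionally on $(\cJ,G)$ to obtain $G'$ with $\E\norm{Y-G'}^2\le22\tau nc$. The seed supplies $\Xi$ and the randomness of this coupling. Finally, $\E\|Y-SG/\sqrt D\|^2\le2\tau nc$ and $(\sqrt{22}+\sqrt2)^2<40$.
\end{proof}

We turn to Lemma~\ref{le:chain}. Put $J=R-1$. By stopping the protocol after $t$ rounds and appending empty rounds, we may assume $t=J$.

\textbf{A Gaussian matrix for each round.} Add an independent seed $U_r$ to the input of the holder of $S_r$. The protocol ignores these seeds. Let $\cF_0$ be trivial and
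\[
\cF_r=(\Pi_{\le r},S_0,U_0,\dots,S_{r-1},U_{r-1}).
\]
By F4, the two inputs are independent given $\cF_r$. We construct $G_0=S_0,G_1,\dots,G_J$ so that $G_r$ is a function of $(\cF_r,S_r,U_r)$, is standard Gaussian given $\cF_r$, and satisfies
\begin{equation}\label{eq:onestep}
\E\norm{T_rG_{r-1}-G_r}^2\le40\kappa^{1/3}nc\qquad(r\ge1).
\end{equation}
The first two properties and F4 imply that $G_r$ is independent of the pair formed by $\cF_r$ and the input of the client that does not hold $S_r$.

Suppose that $G_{r-1}$ has been constructed. Let $\cJ$ consist of $\cF_{r-1}$ and the round-$r$ message of the holder of $S_r$. This client does not hold $S_{r-1}$, so $G_{r-1}$ is independent of $(S_r,\cJ)$. The earlier matrices and seeds are independent of $S_r$, and the rest of $\cJ$ is part of the transcript. Hence $I(S_r;\cJ)\le B\ln2\le\kappa nD$. Lemma~\ref{le:step}, with seed $U_r$, produces a matrix $G_r$ satisfying~\eqref{eq:onestep}.

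To pass from $\cJ$ to $\cF_r$, we reveal the other round-$r$ message and $(S_{r-1},U_{r-1})$. These are functions of $\cJ$ and the other client's input. By F4, the law of $(S_r,U_r)$ given $\cF_r$ equals its law given $\cJ$, which is also its law given $(\cJ,G_{r-1})$. Since $\cF_r$ determines $(\cJ,G_{r-1})$, the matrix $G_r$ is standard Gaussian given $\cF_r$. This completes the induction.

Client 1 holds $S_J$, so $G=G_J$ has the required independence. It is a function of $\omega$, $\Pi_{\le J}$, and the seeds.

\textbf{Accumulated error.} Let $P_r=T_J\cdots T_{r+1}$, with $P_J=I$, and let $V'=P_0S_0$. Both $V'$ and $G_J$ have expected squared norm $nc$, and $V'-G_J=\sum_{r=1}^JP_r(T_rG_{r-1}-G_r)$. Therefore,
\begin{equation}\label{eq:telescope}
\E\norm{V'-G_J}^2=2\E\lin{V',V'-G_J}=2\sum_{r=1}^J\E\lin{P_r^\top V',\,T_rG_{r-1}-G_r}.
\end{equation}
Each column of $T_r\cdots T_1S_0$ has identity covariance and is independent of $P_r$. Thus $\E\|P_r^\top V'\|^2=c\,\E\tr\big((P_r^\top P_r)^2\big)$.

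We bound this trace one block at a time. Let $C$ be a fixed positive semidefinite $D\times D$ matrix, and let $C'=T^\top CT$, where $\sqrt D\,T$ has independent uniform sign entries. For independent uniform sign vectors $x,x'$, the variable $x^\top Cx$ has mean $\tr C$ and variance at most $2\tr(C^2)$, while $\E(x^\top Cx')^2=\tr(C^2)$. It follows that
\[
\E(\tr C')^2\le\Big(1+\frac2D\Big)(\tr C)^2,\qquad
\E\tr(C'^2)\le\Big(1+\frac1D\Big)\tr(C^2)+\frac{(\tr C)^2}D .
\]
By~\eqref{eq:kappa}, $R\le D$. Starting from $C=I$ and iterating $k\le J$ times, the first quantity is at most $e^2D^2$, and the second is at most $e(1+ke^2)D\le21RD$. Summing over the blocks gives $\E\|P_r^\top V'\|^2\le21Rnc$.

By Cauchy--Schwarz and~\eqref{eq:onestep}, the right side of~\eqref{eq:telescope} is at most $58R^{3/2}\kappa^{1/6}nc$. Clipping contributes
\[
\E\norm{V-V'}^2=\E\|S_0-\bar S_0\|^2\le3nc/D^2\le3\kappa^2nc,
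\]
because $(|g|-D)_+^2\le g^4/D^2$. Since $(\sqrt{58}+\sqrt3)^2<100$, Lemma~\ref{le:chain} follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We describe the protocols with real messages and round them at the end.

\textbf{(a)} In $K$ forward rounds, all clients learn the aggregates, and hence $\partial\cL/\partial H[L]$. For $k=K,\dots,2$, each client backpropagates $\frac1M\partial\cL/\partial H[l_k]$ through its own copy of segment $k$ and sends the result. The sum of these messages is $\partial\cL/\partial H[l_{k-1}]$. After these $K-1$ rounds, every client computes its gradient locally. Each message has $Nd$ entries.

\textbf{(b)} Every client sends its edges, features, and weights. The cost follows from $d^2\le Nd$.

\textbf{(c)} Using shared randomness, select a uniform subset of $\lceil\rho Ld^2\rceil$ of the $Ld^2$ weights of each client. We compute the selected partial derivatives and output zero for the others. The expected squared error is then at most $(1-\rho)\norm{\nabla_m\cL}^2$.

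If $\alpha=3$, run the $K$ forward rounds. With each matrix $H_m^+[l_k]$, send its derivative with respect to every selected weight of every client. The sender can compute these derivatives from its own input and the messages of the previous round. All clients learn $H[L]$ and its selected derivatives, at cost $\tO(Nd(1+\rho d^2))$.

If $\alpha=2$, then $l_1=1$, $l_2=2$, and $R=2K-2$. The first $2K-2$ rounds of (a) give every client the matrix $\Lambda=\partial\cL/\partial H[2]$ and its own derivatives for all layers $l\ge2$. For the first layer, put $\Sigma_m[l]=\sigma'(A_mH_m[l-1]W_m[l])$. Let $w_{mij}\in\R^N$ be the entrywise product of column $i$ of $A_mX_m$ and column $j$ of $\Sigma_m[1]$. The chain rule gives
\[
\frac{\partial\cL}{\partial W_m[1]_{ij}}=\frac1{M^2}\sum_{m',v,h}\Lambda_{vh}\,\Sigma_{m'}[2]_{vh}\,W_{m'}[2]_{jh}\,(A_{m'}w_{mij})_v .
\]
In round 1, client $m$ also sends $w_{mij}$ for its selected first-layer weights. In round 2, every client $m'$ also sends the vectors $A_{m'}w_{mij}$ and the matrices $\Sigma_{m'}[2]$ and $W_{m'}[2]$. The total cost is $\tO(Nd+\rho Nd^2)$.

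\textbf{Rounding.} Each protocol has $O(L)$ stages, consisting of sums, products, and applications of the Lipschitz functions $\sigma$ and $\sigma'$. Under A2, all magnitudes and all error amplification factors are at most $(MN)^{\mathrm{poly}(L)}$. Sending each number with $\mathrm{poly}(L)\log(MN)$ bits therefore keeps the total squared error of the computed derivatives below $1/N$. This gives~\eqref{eq:accurate}. \qed

\end{document}
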